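# Tuning vs Search in Black-Box Win/Loss Game Trees: Tight Rates and the Price of Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game programs, including Monte-Carlo Tree Search (MCTS), combine online simulations with a module tuned offline. We determine the worst-case exchange rate between the two in deterministic win/loss games. The module is an arbitrary string of $k$ bits, and the program learns anything else about the outcomes only by simulation. On the complete $b$-ary tree of depth $d$, untuned search needs order $\lambda^d$ simulations, where $\lambda$ is the Saks–Wigderson constant. Put $\gamma=2\log_b\lambda\in(1,2)$ and let $1\le k\le b^{d/2}$. Up to factors depending only on $b$, we prove the following.

- Winning a won game with probability $2/3$ takes $\lambda^dk^{-\gamma}$ simulations per game.
- With $T$ simulations per game and $u=kT^{1/\gamma}b^{-d/2}\le1$, the best winning probability is $u\ln(e/u)$. Attaining the logarithm assumes $k\ge d$ and an opponent who sees neither the random seed nor the module.
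- A *safe* program, which must stop with a winning move with probability $2/3$ even when tuned on the wrong game, needs $\lambda^dk^{1-\gamma}$ simulations when tuned on the right one, and this is attained. Safety therefore costs a factor $k$.

We also consider trees of any shape without forced moves. For evaluating arbitrary positions, a table of $O(k)$ exact values is as good as any $k$-bit module, up to a constant factor in simulations.

## 1 Introduction: tuning vs search

Berthier, Doghmen and Teytaud [2] observed that bandit theory gave no rates for the MCTS programs used in practice, because their speed is governed by how much tuning they have received. They also showed that tuning can make a program confidently wrong, and they looked for guarantees that hold whatever the tuned module contains. Their analysis is asymptotic, and it leaves two quantitative questions:

- What is the best rate that a given quantity of tuning can buy?
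- How much of this gain survives if the program must be right even when its tuning is wrong?

The first question is an old theme of computer games. It appears in Michie's theory of advice [9], in experiments on search versus knowledge in chess [7], and in Jones's measurements of the trade-off between training and search in Hex [6]. Theory describes the two extremes. Without tuning, the optimal cost is of order $\lambda^d$, by Saks and Wigderson [13] and, with bounded error, Santha [14]. With perfect move ordering, a proof has order $b^{d/2}$ leaves [8].

We answer both questions over the whole range between these extremes, measuring tuning in bits. The lower bounds put no restriction on how the bits are computed or used. They may encode patterns, network weights or an evolved scoring function. The proofs build on [13] and on direct product arguments [4, 11]. Section 3 says which ideas come from where.

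Section 2 contains the model, the theorems and their proofs. Section 3 discusses examples and the role of the assumptions.

Throughout, $c$ and $C$ are positive constants depending only on $b$, and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and $\#E$ for the size of a set $E$.

## 2 Model and theory

A game is a finite rooted tree on which two players alternate, together with a label in $\{0,1\}$ on each leaf. The value $V(v)$ is 1 if the player to move at $v$ wins, and 0 otherwise. At a leaf it is the label. An internal node has value 1 if and only if one of its children has value 0.

The program moves first, and the game is *won* if $V(root)=1$. The tree is known and the labels are not. Except in the first part of Theorem 3, the tree is complete, with $b\ge2$ children per internal node and depth $d\ge1$.

A *program of size $k$* has three parts:

- a random *seed* $\omega$, independent of the game;
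- a *tuner*, which sees $\omega$ and all the labels, and writes a *module* $a\in\{0,1\}^k$;
- a *player*, which sees $\omega$, $a$ and the moves played, and may read labels adaptively.

Reading one label is a *simulation*. All other computation is free. An MCTS simulation ends in a single leaf, so our lower bounds cover every MCTS whose game-dependent heuristics fit in $k$ bits.

Sizes $k$ and budgets $T$ are positive integers, and a budget is a hard limit on every run. We study four quantities.

- $W(k,T)$ is the best winning probability that a program of size $k$ can guarantee in every won game and against every opponent, with $T$ simulations for the whole game. The opponent may know the labels and the program, but does not see $\omega$ or $a$.
- $T_{\rm play}(k)$ is the least budget with which probability $2/3$ can be guaranteed.
- A program is *safe* if, for all won games $x$ and $x'$, when tuned on $x$ and run on $x'$, it stops and returns a winning first move of $x'$ with probability at least $2/3$. Its cost is the largest expected number of simulations when $x'=x$. The infimum of this cost over safe programs of size $k$ is $T_{\rm safe}(k)$.
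- $T_{\rm all}(k)$ is the least budget with which a program of size $k$ returns $V(v)$ with probability at least $2/3$, for every game and every node $v$. The node is given to the player but not to the tuner.

Let

$$\lambda=\frac{b-1+\sqrt{b^2+14b+1}}4,\qquad \gamma=2\log_b\lambda .$$

Then

$$\lambda^2=b+\tfrac{b-1}2\lambda,\qquad \max(\sqrt b,\,b/2)<\lambda<b. \tag{1}$$

The simplest programs we use are those of Algorithm 1.

> **Solve**$(v)$: if $v$ is a leaf, read and return its label. Otherwise call Solve on the children in uniformly random order. Return 1 as soon as a call returns 0. Return 0 if none does.
>
> **Tuner:** let $r=\lfloor\log_bk\rfloor$. Store the first $r$ moves of a winning strategy, against all replies (the *book*).
>
> **Trusting player:** follow the book. Call Solve at the position reached at depth $2r$, and follow the winning strategy it finds.
>
> **Checking player:** call Solve on all $b^r$ positions at depth $2r$ to which the book can lead. If all calls return 1, follow the book and then the strategies found. Otherwise call Solve$(root)$.
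>
> **Algorithm 1:** An opening book followed by randomized alpha-beta, for $1\le k\le b^{d/2}$.

The book has $(b^r-1)/(b-1)$ moves of $\lceil\log_2b\rceil\le b-1$ bits each, so it fits in the module. By induction and Eq. 1, Solve reads on average at most $b\lambda^{h-1}$ leaves at a node of height $h$ and value 0, and at most $\lambda^h$ at a node of value 1. In both cases,

$$\mathbb E[\text{simulations of Solve at height }h]\le2\lambda^h. \tag{2}$$

**Theorem 1 (Rate as a function of the tuning).** *Suppose that $u=kT^{1/\gamma}b^{-d/2}\le1$. Then*

$$cu\le W(k,T)\le Cu\ln(e/u). \tag{3}$$

*If moreover $k\ge d$, then*

$$W(k,T)\ge cu\ln(e/u). \tag{4}$$

*For all $1\le k\le b^{d/2}$,*

$$T_{\rm play}(k)\asymp\lambda^dk^{-\gamma}. \tag{5}$$

**Theorem 2 (Price of safety).** *For all $1\le k\le b^{d/2}$,*

$$T_{\rm safe}(k)\asymp\lambda^dk^{1-\gamma}\asymp k\,T_{\rm play}(k). \tag{6}$$

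*The upper bound is attained by a program that wins every won game, whatever its module contains.*

**Theorem 3 (Optimality of tables).** *Consider any tree whose internal nodes all have at least two children, and let $T=T_{\rm all}(k)$. There is a set $P$ of at most $500k$ nodes, independent of the labels, with the following property. Given the values of the nodes of $P$, the value of any node can be found with probability at least $2/3$ using at most $C_0T$ simulations, where $C_0$ is an absolute constant.*

*On the complete $b$-ary tree, for all $1\le k\le b^d$,*

$$T_{\rm all}(k)\asymp\lambda^dk^{-\gamma/2}. \tag{7}$$

**Remark 1:** For $k\ge d$, the winning probability depends on tuning and search, up to constants, only through the product $k^\gamma T$.

**Remark 2:** A book followed by random moves and a final search gives the lower bound in Eq. 3. The extra logarithm in Eq. 4 comes from a lossy module, which spreads its bits over many more positions than a book could hold.

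### Hard games

Give each internal node a *pointer* to one of its children, independently and uniformly. Fix the value of the root, and set the other values from the top down:

- the child that is pointed to has the value opposite to that of its father;
- every other child has value 1.

These values satisfy the minimax relation, and every internal node of value 1 has exactly one winning move. The root has value 1 unless stated otherwise.

The *key* of a node $v$ is the leaf reached from $v$ by following pointers. Given the pointers in the subtree of $v$, the key is the only leaf of that subtree whose label depends on $V(v)$.

The *proof tree* $\Pi(v)$ starts at $v$. It contains the winning child of each of its nodes of value 1, and all children of each of its nodes of value 0. If $z\in\Pi(v)$, flipping the label of the key of $z$ flips $V(z)$ and then, level by level, $V(v)$.

**Lemma 1.** *Consider a hard game of height $h$, with either root value. Consider a deterministic search that is interrupted as soon as it reads the key of the root. If $Q$ is its number of simulations, the key is read with probability at most $4\lambda^{-h}\,\mathbb EQ$.*

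**Proof of Lemma 1:** The case $h=0$ is clear, so let $h\ge1$. Call a node *found* if its key is read. Call the pointer path from the root the *spine*.

Fix an internal node $v$ and all pointers except that of $v$. This fixes $V(v)$, the keys of the children of $v$, and whether $v$ is on the spine. Define the *reference run* by giving all children of $v$ the value 1, and not interrupting the search at their keys. Suppose that it reads $t$ of these $b$ keys.

The actual run agrees with the reference run until it reads the key of the child that is pointed to. Hence $v$ is found with probability $t/b$. If this child is the $s$-th of the $t$, at least $s-1$ other children are found. If it is not among them, $t$ other children are found. So the expected number of found children that are not pointed to is at least

$$\frac1b\left(\frac{t(t-1)}2+(b-t)t\right)\ge\frac{b-1}2\cdot\frac tb. \tag{8}$$

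If $V(v)=0$ and $v$ is off the spine, more is true. The actual run is then the reference run whatever the pointer, so $t=b\cdot(t/b)$ children are found, all of value 1.

Let $p$ be the probability that the root is found. Let $p_i(j)$ be the expected number of found nodes of value $i$ and depth $j$ that are off the spine. Summing over nodes gives $p_1(1)\ge\frac{b-1}2p$ and, for $1\le j<h$,

$$p_0(j+1)\ge p_1(j),\qquad p_1(j+1)\ge b\,p_0(j)+\tfrac{b-1}2p_1(j).$$

By Eq. 1, the quantity $y(j)=b\,p_0(j)+\lambda p_1(j)$ satisfies $y(j+1)\ge\lambda y(j)$. Therefore $b\,\mathbb EQ\ge y(h)\ge\frac{b-1}2\lambda^hp$. Since $2b/(b-1)\le4$, the lemma follows. □

We next extend this bound to many subtrees searched together. Fix a height $h$ and put $\varepsilon=4\lambda^{-h}$. The subtrees of height $h$ are the *cells*. The pointers of nodes strictly above the cells are the *upper pointers*.

An *experiment* is a bounded sequence of steps, each chosen as a function of the record of the previous ones. There are two kinds of step.

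- A simulation. The record receives the label, and whether the leaf is the key of its cell. A key read for the first time is a *hit*. A hit is accompanied by the disclosure of upper pointers, chosen one after another from the record, until they determine the value of the root of the cell. Further upper pointers may be disclosed as well.
- A step that reads no leaf. It may disclose upper pointers and draw fresh random variables.

Any record is a conjunction of conditions, each involving a single cell, a single upper pointer or a single fresh variable. Hence, given the record, the pointer configurations of the cells are independent, and each is conditioned only on the simulations made in that cell. The undisclosed upper pointers remain uniform and independent of everything else.

**Lemma 2.** *Let $F\ge0$ be a function of the record, and let $\theta>0$. Assume that:*

- *a simulation that is not a hit leaves $F$ unchanged;*
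- *given the record and the occurrence of a hit, the expected new value of $F$ is at most $(1+\theta)F$;*
- *the other steps do not increase $F$ in conditional expectation.*

*If $Q$ is the total number of simulations, then*

$$\mathbb E\big[F_{\rm end}\,e^{-\theta\varepsilon Q}\big]\le F_{\rm start}. \tag{9}$$

**Proof of Lemma 2:** For a cell without a hit, let $\Phi$ be the maximum, over all ways of continuing the search of this cell, of the conditional expectation of

$$\mathbf 1\{\text{the key is read}\}-\varepsilon\cdot(\text{number of further simulations}).$$

Stopping at once is allowed, so $\Phi\ge0$. Initially $\Phi=0$, by Lemma 1. Put $\Phi=1$ after a hit. One way of continuing is to read a given leaf and then proceed optimally. So the value $\Phi'$ after any simulation satisfies $\mathbb E\Phi'\le\Phi+\varepsilon$. Consider

$$\Psi=F\,e^{-\theta\varepsilon Q}\prod_{\text{cells without a hit}}(1+\theta\Phi),$$

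where $Q$ counts the simulations so far.

Take a simulation in a cell without a hit. If it is a hit, the factor of the cell disappears, and $F$ grows on average by at most the factor $1+\theta=1+\theta\Phi'$. Otherwise $F$ is unchanged. The product of $F$ and the factor of this cell therefore has conditional expectation at most

$$F\,\mathbb E[1+\theta\Phi']\le F(1+\theta\Phi)e^{\theta\varepsilon}.$$

No other step increases $\Psi$ in expectation. So $\Psi$ is a supermartingale. It starts at $F_{\rm start}$, and its product is always at least 1. □

### Proof of Theorem 1

When $u\le1$, put $n=\lfloor(d-\log_\lambda T)/2\rfloor\ge0$ and $h=d-2n$. Then

$$T\le\lambda^h<\lambda^2T,\qquad u\le kb^{-n}<bu. \tag{10}$$

**Proof of the upper bound in Eq. 3:** Draw a hard game $x$. The opponent moves uniformly at random while it is losing, and plays perfectly otherwise. To win, the program must stay in $\Pi=\Pi(root)$.

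The nodes of $\Pi$ at depth $2i$ are said to have *rank* $i$. There are $b^i$ of them. Those of rank less than $n$ are the *decision nodes*. At a decision node, the only winning move is the pointer.

Fix the seed and a module $a$ that does not depend on $x$. Let $w(x,a)$ be the probability, over the opponent's moves, that the first $n$ moves of the player are right. We will show that

$$\mathbb E\big[w(x,a)^k\big]\le(CMb^{-n})^k,\quad\text{where } M=b(U+2k),\quad U=\sum_{i<n}\min(b^i,k). \tag{11}$$

The left side is the success probability of the following experiment. The player plays $k$ games on the same $x$, against independent opponents, with its memory reset between games. Each game is stopped at rank $n$. The experiment fails at the first wrong move. It uses at most $kT$ simulations.

Take the cells of height $h$, and disclose upper pointers as follows.

- When the player has moved at a decision node, disclose the pointer of that node.
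- At a hit in the cell with root $z$, go down the path from the root to $z$ and disclose the pointers at even depths less than $2n$. Stop at the first one that points away from the path. If there is none, then $z\in\Pi$ and $V(z)=1$. Otherwise, the next node on the path has value 1 and lies outside $\Pi$. Disclose all upper pointers in its subtree, which determines $V(z)$.

Let $K$ be the set of decision nodes whose pointer has been disclosed. With each of its members, $K$ contains all decision nodes above it. Moves add at most $U$ nodes to $K$. Let $J$ be the number added by hits.

For a hit to add at least $t$ nodes, the first $t-1$ new pointers must follow a prescribed path. So the number $G$ of nodes added by a hit satisfies, conditionally,

$$\mathbb P(G\ge t)\le b^{1-t}\le2^{1-t}. \tag{12}$$

Let $v$ be the current position, of rank $i$, and let $K_v$ be the part of $K$ in the subtree of $v$. Let $g$ be the number of games after the current one. Define

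$$f(v)=b^{i-n}\big(1+(b-1)\#K_v\big),\qquad F=f(v)\,\big(Mb^{-n}e^{J/(2k)}\big)^g,$$

with $F=0$ after a failure. We check the assumptions of Lemma 2.

*A move and the reply to it.* Suppose that $v\notin K$. Then $K_v$ is empty and the move is right with probability $1/b$, in which case $f$ is multiplied by $b$. Suppose instead that $v\in K$ and the move is right. The next position is uniform among $b$ nodes, whose subtrees share the other $\#K_v-1$ members of $K_v$. The mean of the new $f$ is

$$b^{i+1-n}\Big(1+(b-1)\frac{\#K_v-1}b\Big)=f(v).$$

*The start of a new game.* The previous game ended with $f=1$, and now $g$ decreases by one. By the choice of $M$,

$$b^nf(root)\le1+(b-1)(U+J)\le M+\frac{MJ}{2k}\le Me^{J/(2k)}.$$

So $F$ does not increase.

*A simulation.* Only a hit changes $F$. It multiplies $F$ by at most $(1+(b-1)G)e^{G/2}$. By Eq. 12, this factor has mean at most $1+\theta$, where

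$$\theta=\sum_{t\ge1}2^{1-t}\,bt\,e^{t/2}<\infty.$$

At the start $F\le(Mb^{-n})^k$, and on success $F$ ends at 1. By Eq. 10, $\varepsilon Q\le4k$. Lemma 2 now gives Eq. 11 with $C=e^{4\theta}$.

Now let the tuner choose $a=a(x)$. By Jensen's inequality,

$$\mathbb E\,w(x,a(x))\le\Big(\sum_{a\in\{0,1\}^k}\mathbb E\big[w(x,a)^k\big]\Big)^{1/k}\le2CMb^{-n}.$$

This holds for every seed. Finally,

$$U\le2k+k\max(0,n-\log_bk)\le k\big(2+\log_b(1/u)\big),$$

and $kb^{-n}<bu$. The average winning probability is thus at most $Cu\ln(e/u)$, and so is the worst-case one. □

**Proof of the lower bound in Eq. 3:** Fix a won game and a winning strategy $\sigma$. Suppose that the player has followed $\sigma$ for $n$ moves. Let it play three more moves at random, or fewer if the game ends. It still follows $\sigma$ with probability at least $b^{-3}$.

If the game is not over, the player calls Solve. The expected cost is at most $2\lambda^{h-6}\le T/2$, by Eqs. 2 and 10. With probability at least $1/2$, Solve therefore ends within the budget and supplies all later moves.

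So it suffices to follow $\sigma$ for $n$ moves without simulations. A book of $i=\min(n,\lfloor\log_bk\rfloor)$ moves, followed by random moves, does so with probability $b^{i-n}\ge u/b$. □

**Proof of Eq. 4:** Put $D=n-\log_bk$, so that $D\ge\log_b(1/u)-1$. If $D$ is bounded by a constant, Eq. 3 suffices. We may thus assume that $D$ is larger than a suitable constant. The same then holds for $k$, since $k\ge d\ge D$.

A *random policy* chooses an independent uniform move at each node of the first player. Let $Z_i$ be the number of sequences of $i$ replies against which its first $i$ moves agree with $\sigma$. This is a Galton–Watson process with $Z_0=1$. An individual has $b$ children with probability $1/b$, and none otherwise. The offspring mean is 1 and the variance is $b-1$.

We use the theorems of Kolmogorov and Yaglom [1, Ch. I, §9]. As $\tau\to\infty$, they state that $\tau\,\mathbb P(Z_\tau>0)\to2/(b-1)$, and that the law of $Z_\tau/\tau$ given $Z_\tau>0$ tends to the exponential law of mean $(b-1)/2$. Also $\mathbb P(Z_\tau\ge b\tau)>0$ for each $\tau\ge1$, because $b^\tau\ge b\tau$. Hence $\mathbb P(Z_\tau\ge b\tau)\ge c/\tau$ for all $\tau\ge1$.

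It follows that there is a constant $C_1\ge1$ such that, for every $\tau\ge1$,

$$\mathbb P(\tau\text{ individuals have at least }b\tau\text{ descendants }\tau\text{ generations later})\ge2^{-C_1}. \tag{13}$$

Let $p$ and $q$ be the largest integers with $3b^p\le D$ and $8C_1b^q\le k$. Since $D$ is large, we have $p,q\ge0$ and $C_1p\le k/2$.

We grow the population in stages $i=0,\dots,p+q-1$. Write $j=p+q-i$. Stage $i$ lasts $\tau_i=b^{t_i}$ generations, where

$$t_i=\min\big(i,\ \max(0,\,p-\lceil j/2\rceil)\big).$$

At the start of the stage, split $b^i$ individuals into groups of size $\tau_i$. If the event of Eq. 13 occurs for every group, the stage ends with at least $b^{i+1}$ individuals.

The total duration $n'$ satisfies

$$n'\le p+q+\sum_{j\ge1}b^{p-\lceil j/2\rceil}\le q+3b^p\le n.$$

Since $i-t_i\le\max(0,q-\lfloor j/2\rfloor)$, the total number of groups is at most $p+q+3b^q\le p+4b^q$. Therefore

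$$\mathbb P(Z_{n'}\ge b^{p+q})\ge2^{-C_1(p+4b^q)}\ge2^{-k}. \tag{14}$$

Let the seed contain $2^k$ independent random policies. The tuner stores the index of the one with the largest $Z_{n'}$, taking the smallest index in case of a tie. By Eq. 14, this largest value has mean at least $b^{p+q}/2$.

The indicators of agreement between the policies and $\sigma$ are i.i.d. Their law is thus invariant under the automorphisms of the tree of reply sequences. These automorphisms preserve the selected index, and act transitively on sequences of length $n'$. So against any fixed sequence of replies, the selected policy follows $\sigma$ for $n'$ moves with probability at least $b^{p+q-n'}/2$. This applies to the sequence that the opponent would play against $\sigma$, which is independent of the seed.

The player follows the selected policy for $n'$ moves and then plays at random. It follows $\sigma$ for $n$ moves with probability at least

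$$b^{p+q-n}/2\ge ckDb^{-n}\ge cu\ln(e/u).$$

It finishes the game as in the previous proof. □

**Proof of Eq. 5:** The trusting player of Algorithm 1 always wins, with expected cost at most $2\lambda^{d-2r}\le C\lambda^dk^{-\gamma}$. By Markov's inequality, three times this budget suffices with probability $2/3$. Conversely, by Eq. 3, a winning probability of $2/3$ requires $u\ge c$. Since $u^\gamma=k^\gamma T\lambda^{-d}$, this gives the lower bound. □

### Proof of Theorem 2

The checking player of Algorithm 1 plays only strategies that it has proved winning. It is therefore right whatever book it is given. With a correct book, its expected cost is at most $2b^r\lambda^{d-2r}\le C\lambda^dk^{1-\gamma}$.

For the lower bound, let $n\ge0$ satisfy $2n+1\le d$. Take the cells rooted at depth $2n+1$, so that $\varepsilon=4\lambda^{2n+1-d}$. Tune and run a safe program on a hard game $x$. Let $Y$ be its number of hits and $Q$ its number of simulations.

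We first show that safety forces many hits. Fix the pointers. Let $v$ be the winning first move and $v'$ another one. Each of $\Pi(v)$ and $\Pi(v')$ has $b^n$ nodes at depth $2n+1$. Match these nodes in pairs $(z,z')$.

For one pair, let $x'$ be obtained from $x$ by flipping the labels of the keys of $z$ and $z'$. The only winning first move of $x'$ is $v'$. Tuned on $x$, the program returns $v$ with probability at least $2/3$ when run on $x$, and at most $1/3$ when run on $x'$. With the same seed, the two runs coincide unless one of the two keys is read. So the run on $x$ reads one of them with probability at least $1/3$. Summing over the pairs,

$$\mathbb EY\ge b^n/3. \tag{15}$$

We next bound the number of hits that a module can provide. Fix the seed and a module, and disclose all upper pointers at the start. Lemma 2 with $F=2^Y$ and $\theta=1$ gives $\mathbb E[2^Ye^{-\varepsilon Q}]\le1$. Summing over the modules, this expectation is at most $2^k$ for the tuned program. By Jensen's inequality,

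$$\mathbb EY\le k+\frac{\varepsilon\,\mathbb EQ}{\ln2}. \tag{16}$$

Let $n$ be the least integer with $b^n\ge6k$. If $2n+1\le d$, Eqs. 15 and 16 give

$$\mathbb EQ\ge\frac{\ln2}4\,k\lambda^{d-2n-1}\ge c\lambda^dk^{1-\gamma}.$$

Otherwise $k\ge cb^{d/2}$. In that case, use Eq. 15 with $n=\lfloor(d-1)/2\rfloor$. It gives $\mathbb EQ\ge\mathbb EY\ge cb^{d/2}\ge c\lambda^dk^{1-\gamma}$. □

### Proof of Theorem 3

**Choice of the table.** We mark nodes from the bottom up. When $v$ is examined, its *successors* are its highest marked proper descendants. Let $X_v$ be the set of leaves of its subtree that lie in the subtree of no successor. For each assignment of values to the successors, $V(v)$ is a function of the labels in $X_v$.

Mark $v$ if, for some assignment, no randomized algorithm with $100T$ simulations computes this function with probability greater than $0.55$ on every input. Fix such an assignment, and call the function $g_v$. By the minimax theorem, there is then a distribution $\mu_v$ on the labels of $X_v$ under which every algorithm with $100T$ simulations computes $g_v$ with probability at most $0.55$.

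Let $P$ be the set of marked nodes. Given their values, an unmarked node can be evaluated with probability $2/3$ by a majority vote over a constant number of runs of $100T$ simulations. It remains to bound $\#P$.

**Many marked nodes are hard simultaneously.** The sets $X_v$, $v\in P$, are disjoint. We claim that there are a set $I\subset P$ with $\#I\ge\#P/9$, and labels for the leaves outside $\bigcup_{v\in I}X_v$, such that $V(v)=g_v$ for all $v\in I$.

Let $\ell$ be the number of marked nodes without a successor. If $\ell\ge\#P/9$, take these nodes.

Otherwise, note that at most $\ell$ marked nodes have several successors. Those with exactly one successor form at most $2\ell$ chains. These chains contain at least $(\#P-6\ell)/3\ge\#P/9$ disjoint triples $(v,v',v'')$, where $v'$ is the successor of $v$ and $v''$ is that of $v'$. Let $I$ consist of the first nodes of the triples.

For one triple, let $v'''$ be the successor of $v''$. Let $y$ be the child of $v'$ on the path to $v'''$. It lies strictly above $v'''$. Both $v'$ and $y$ have children off this path. All leaves below those children belong to $X_{v'}\cup X_{v''}$, so we can give these children any values.

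- To force $V(v')=1$, give value 0 to a child of $v'$ off the path.
- To force $V(v')=0$, give value 1 to all children of $v'$ off the path, and value 0 to a child of $y$ off the path.

Both choices work whatever the labels below $v'''$. We force the value used in the definition of $g_v$. This proves the claim.

**Bound on $\#I$.** Draw the labels of each $X_v$, $v\in I$, independently from $\mu_v$. Fix the seed and a module. Run the player on every $v\in I$, and let $Y$ be the number of right answers.

Let $\Phi_v\ge0$ be the maximum, over all ways of continuing the search of $X_v$ and then guessing $g_v$, of the conditional expectation of

$$\mathbf 1\{\text{the guess is right}\}-\frac{\text{number of further simulations}}{100T}.$$

Initially $\Phi_v\le0.55$, because runs longer than $100T$ have negative payoff and can be cut off.

As in Lemma 2, each simulation multiplies $\prod_{v\in I}(1+\Phi_v)$ by at most $e^{1/(100T)}$ in conditional expectation. There are at most $T\,\#I$ simulations. Given the final record, the labels of the different $X_v$ are independent, and the answer for $v$ is right with probability at most $\Phi_v$. Hence

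$$\mathbb E\,2^Y\le\big(1.55\,e^{0.01}\big)^{\#I}.$$

For the tuned program, the right side is multiplied by at most $2^k$, while $\mathbb EY\ge\frac23\#I$. By Jensen's inequality, $2^{2\#I/3}\le2^k(1.55\,e^{0.01})^{\#I}$. This gives $\#I\le51k$, and so $\#P\le500k$.

**Proof of Eq. 7:** For the upper bound, store all values at depth $\lfloor\log_bk\rfloor$. Higher nodes need no simulation. Lower nodes are handled by Solve, with Eq. 2 and Markov's inequality.

For the lower bound, let $j$ be the least integer with $b^j>500k$. If $j>d$, then $\lambda^dk^{-\gamma/2}\le C$ and there is nothing to prove. Otherwise, some node $z$ of depth $j$ has no member of $P$ in its subtree. Fix the labels outside this subtree so that a sibling of $z$ has value 0. The table is then constant.

Put a hard game below $z$. For given pointers, the games with $V(z)=0$ and $V(z)=1$ differ only at the key. So the algorithm that uses the table reads the key with probability at least $1/3$. Lemma 1, averaged over the seed, gives $C_0T\ge\lambda^{d-j}/12\ge c\lambda^dk^{-\gamma/2}$. □

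## 3 Remarks and examples

**Values of the exponents.** In each of the three tasks, the cost decreases as a power of $k$. Table 1 gives the exponents. In binary games, ten times more tuning asymptotically replaces a factor of about 32 in search if it is trusted, and about 3.2 if it must be checked.

| $b$ | $\lambda$ | playing: $\gamma$ | all positions: $\gamma/2$ | safe: $\gamma-1$ |
|---|---|---|---|---|
| 2 | 1.686 | 1.507 | 0.754 | 0.507 |
| 35 | 18.86 | 1.652 | 0.826 | 0.652 |
| 250 | 126.5 | 1.753 | 0.877 | 0.753 |

**Table 1.** Exponents in Eqs. 5, 7 and 6.

**Consistency and safety.** Consistency in [2] asks that the recommended move be right eventually. In our model this costs at most a factor 2: alternate the simulations of the player with those of Solve$(root)$, and adopt the answer of Solve when it ends. Such a program can be wrong for a long time without any sign of it. The factor $k$ in Eq. 6 is the price of knowing when to stop.

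**Two wrong leaves are enough.** The lower bound of Theorem 2 only uses games that differ from the tuning game in two labels. So the full price is paid even if the tuning game is known to be almost exact. This resembles the failure reported in [2], where a single reply, neglected by the heuristics, decided the game.

**Forced moves.** Theorem 3 needs its assumption. Suppose that one player chooses $N$ times between stopping at a leaf and continuing, while the other has only forced moves. The position of the last winning leaf takes $O(\log N)$ bits and determines the values of all internal nodes. A table of $O(\log N)$ values still leaves a disjunction of $\Omega(N/\log N)$ labels to evaluate.

**Origin of the tools.** The hard games are the reluctant inputs of Saks and Wigderson [13]. They are also the critical win-loss games of [10] with critical rate 1. Lemma 1 is a variant of the lower bounds of [13, 14].

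Help bits for decision trees were studied by Nisan, Rudich and Saks [11]. The product potentials in Lemma 2 and Theorem 3 follow their approach and that of Drucker [4]. Eq. 5 alone could be derived from these works with little extra effort. Removing advice by playing $k$ independent instances is a known device [3, 5]. Safe programs are close to Merlin–Arthur decision trees [12] with a proof of bounded length.

To our knowledge, the two-sided law for $W(k,T)$, the rate in Theorem 2, and the optimality of tables on arbitrary trees are new.

## 4 Conclusion

In black-box win/loss games on complete trees, the rate of search is a power of the quantity of tuning. The exponent is $\gamma$ for playing from the root, $\gamma/2$ for evaluating all positions, and $\gamma-1$ when the answer must survive a wrong tuning. Books and tables attain these rates. When the resources are too small for reliable play, a lossy module gains a further logarithmic factor (for $k\ge d$, with the seed and module hidden), and no module gains more.

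The main limitation is the model. The bounds are worst-case, and positions carry no free features that predict their value. A real game such as Go has short rules and much structure, so its empirical exponents need not be ours, and we report no experiments. The constants depend on $b$ and have not been optimized. We have not treated games with chance nodes or with independent random leaves, nor determined whether the logarithm in Eq. 4 survives against an opponent who can read the seed and the module.
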